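# Dueling Bandits with Unlimited Corruption Among Losers: A Trichotomy for Tournament Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal and Patil (2021) gave a dueling bandit algorithm whose regret is unaffected by corruption of comparisons that avoid the Condorcet winner. They asked whether their results extend to other notions of winner. We answer this question for expected regret and a known horizon, for every rule that selects winners from the majority tournament of a tie-free preference matrix.

Suppose that the adversary is charged only for corrupting comparisons that involve a winner. Two combinatorial conditions divide all rules into three classes. In the first, regret can be logarithmic in the horizon and linear in the unknown corruption. In the second, polylogarithmic regret is possible but logarithmic regret is not. In the third, the adversary can force linear regret at no charge. The top cycle and the uncovered, minimal covering and bipartisan sets belong to the first class. With enough arms, the Copeland and Banks sets belong to the third.

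For rules that are independent of losers, we also determine the optimal coefficient of $\log T$ on every instance, under a continuity condition on the losses. If all corruptions are charged, every rule admits logarithmic regret plus a linear corruption term.

**Keywords:** Dueling Bandits, Adversarial Corruptions, Tournament Solutions, Instance Optimality

## 1. Introduction

A dueling bandit learner repeatedly chooses two of $K$ arms and observes which one a user prefers. Some of this feedback may be fabricated. Agarwal et al. (2021) modeled fabrication by an adversary who reverses outcomes, and proved a regret bound with an unusual feature. The bound counts only reversals that involve the Condorcet winner, the arm that beats all others. Comparisons between two losing arms may be arbitrary in every round.

This is a strong form of robustness. When there are few winners, nearly all pairs consist of two losers, and nothing need be assumed about those pairs. Their outcomes may drift, or be arranged by colluding competitors.

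A Condorcet winner need not exist, however. The standard replacements are tournament solutions such as the Copeland set, the top cycle and the Banks set (Zoghi et al., 2015; Ramamohan et al., 2016). Agarwal et al. name these three in their closing open problem. We therefore ask: *for which notions of winner is such a guarantee possible, and what is the best regret when it is?*

### 1.1. Problem (Informal)

An unknown preference matrix $\mu$ defines a tournament $\sigma$, in which $i$ beats $j$ if $\mu_{ij}>1/2$. A known rule $F$ selects a set of winners $F(\sigma)$, and playing any other arm incurs regret. In each round, the adversary may reverse outcomes before the learner draws its pair.

The *charged* pairs are those that contain a winner. We write $C$ for the number of reversals on charged pairs, and $\Delta$ for the smallest gap $|\mu_{ij}-1/2|$ of a charged pair. The learner knows neither quantity, and does not know which pairs are charged.

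### 1.2. Overview of Results

A tournament *explains* a pattern of outcomes if it agrees with the pattern on its own charged pairs. Two tournaments are *compatible* if they explain a common pattern. A rule is *coherent* if, for each pattern, all explanations share a winner. It is *anchored* if each tournament has an *anchor*, meaning an arm that wins in every compatible tournament.

**Theorem 1 (Informal)** *For expected regret over a known horizon $T$, on tie-free instances, every rule satisfies exactly one of the following.*

1. *It is anchored, and regret $O\big(K^2\log(KT)/\Delta^2+\mathbb E[C]/\Delta\big)$ is achievable.*
2. *It is coherent but not anchored. Regret $O_\mu(\log^3T)+O(\mathbb E[C]/\Delta)$ is achievable, but no algorithm has regret $O_\mu(\log T)$ on all instances, even when $C=0$.*
3. *It is not coherent, and every algorithm can be forced to incur regret $\Omega(T)$ with $C=0$.*

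A rule is *independent of losers* if reversing pairs of losers never changes its output. For these rules we obtain sharper results.

**Theorem 2 (Informal)** *In the same setting, a rule that is independent of losers admits regret*
$$O\left(\frac{sK\log T+K^2\log K}{\Delta^2}+\frac{\mathbb E[C]}{\Delta}\right)$$
*on instances with $s$ winners. If the losses are Lipschitz in the charged entries of $\mu$, the optimal coefficient of $\ln T$ against adversaries with $C=0$ is the value $c(\mu)$ of an explicit covering program. For each $\varepsilon>0$, one algorithm then has regret at most $(c(\mu)+\varepsilon)\ln T+O_{K,\varepsilon}(1+\mathbb E[C])$ on all instances with $\Delta\ge\varepsilon$.*

Appendix C classifies the standard rules as follows.

| Rule | Regret with unlimited corruption among losers |
|---|---|
| Condorcet winner, top cycle | Logarithmic, with optimal coefficient in closed form |
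| Minimal covering set, bipartisan set | Logarithmic, with optimal coefficient $c(\mu)$ |
| Uncovered set | Logarithmic; its anchors form the minimal covering set |
| Copeland set, $K\ge5$ | Linear |
| Banks set, $K$ sufficiently large | Linear |

Our proofs allow other choices of charged pairs. In particular, if every pair is charged, then every rule satisfies the first bound of Theorem 1. Thus Copeland and Banks winners can be learned robustly, but the bound must depend on corruption among losers.

The main algorithmic difficulty is that estimates need not converge. The adversary can display a false tournament for a long time and then withdraw it, all at no charge. An algorithm that restarts whenever its hypothesis fails can therefore be made to restart indefinitely.

We instead retain all hypotheses supported by an initial survey, and audit their pairs separately. A failed audit removes only the hypotheses that use the failed pair. Reversals on uncharged pairs do not affect the audits of the true hypothesis. Meanwhile, any hypothesis whose anchor is a loser must be wrong about a charged pair. Keeping that hypothesis alive costs the adversary in proportion to the time gained.

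### 1.3. Related Work

Corrupted stochastic bandits were introduced by Lykouris et al. (2018), with improved bounds by Gupta et al. (2019) and Zimmert and Seldin (2021). For dueling bandits with a Condorcet winner, Agarwal et al. (2021) proved a high-probability bound with corruption term $O(K^2C/\Delta)$. We use their adversary and borrow their word "anchor". Saha and Gaillard (2022) obtained expected regret $O(\sum_i\log T/\Delta_i+C)$, again charging only the winner's pairs. Akash et al. (2026) extended their best-of-both-worlds approach to multi-dueling bandits. For gap-weighted Condorcet regret, the finite-time bound of Saha and Gaillard is better than our general one. None of these works treats general tournament solutions.

Without corruption, logarithmic regret is known for the Copeland set (Zoghi et al., 2015) and for the top cycle, uncovered set and Banks set (Ramamohan et al., 2016). Komiyama et al. (2015, 2016) studied optimal coefficients for the Condorcet and Copeland rules. Our lower bound uses the change of measure of Lai and Robbins (1985), and our covering program is analogous to that of Graves and Lai (1997). The difference is that two instances can be separated only on pairs charged by both.

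Instance optimality under corruption has been studied for linear bandits (Lee et al., 2021; Zhao and Tan, 2026) and Gaussian bandits (Jin and Zhou, 2026). These models charge corruption of every action. Jin and Zhou also reduce exploration as evidence accumulates, and use a potential to bound the time spent on a false reference arm. Our single-pair audit works on the same principle. Our randomized surveys follow Gupta et al. (2019). Switching to a robust algorithm after a failed test goes back to Bubeck and Slivkins (2012).

Independence of losers is a standard axiom in social choice (Laslier, 1997). Our Banks construction builds on the counterexample of Brandt et al. (2013) to Schwartz's conjecture. Lemma 17 extends their two-class construction to any number of classes.

### 1.4. Organization

Section 2 defines the model and the classes of rules. Sections 3 and 4 give the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes. The appendices contain concentration inequalities, two deferred proofs, and the classification of standard rules.

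## 2. Problem Setting

Let $K\ge2$ and $T\ge3$ be known. Let $\mathcal P$ be the set of unordered pairs of distinct arms, and put $P=\binom K2$. For $e=\{i,j\}$ with $i<j$, define
$$m_e=2\mu_{ij}-1,\qquad \Delta_e=|m_e|/2,\qquad \sigma_e=\operatorname{sign}(m_e).$$
We assume $m_e\ne0$, so $\sigma\in\{\pm1\}^{\mathcal P}$ is a tournament. Round $t$ proceeds as follows.

1. Nature draws outcomes $Y^t_e\in\{\pm1\}$ with means $m_e$, independently of the past.
2. The adversary sees the past and $Y^t$, and chooses $\widetilde Y^t\in\{\pm1\}^{\mathcal P}$.
3. Using fresh randomness, the learner chooses arms $u^t,v^t$, which may coincide. If they differ, it observes $\widetilde Y^t_{\{u^t,v^t\}}$.

A *rule* has a domain $\mathcal D$ of tournaments and assigns a nonempty set $F(\sigma)\subseteq[K]$ to each $\sigma\in\mathcal D$. An *instance* is a matrix whose tournament lies in $\mathcal D$. Each arm has a loss $\ell_i=\ell_i(\mu)\in[0,1]$, which is zero exactly when $i\in F(\sigma)$. The *zero-one loss* gives every loser loss one. The regret is
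$$R_T=\mathbb E\sum_{t=1}^T(\ell_{u^t}+\ell_{v^t}).$$

A *charging scheme* assigns to each $\sigma\in\mathcal D$ a nonempty set $E(\sigma)\subseteq\mathcal P$ that includes all pairs of two winners. *Winner charging* takes all pairs that meet $F(\sigma)$, as in the introduction. *Full charging* takes $E(\sigma)=\mathcal P$. Let $C_e$ count the reversals of pair $e$, and set
$$C=\sum_{e\in E(\sigma)}C_e,\qquad \Delta=\min_{e\in E(\sigma)}\Delta_e,\qquad \Gamma=\sum_{e\in E(\sigma)}\frac{\mathbb E[C_e]}{\Delta_e}\le\frac{\mathbb E[C]}{\Delta}.$$

**Definition 3** *A tournament $\sigma\in\mathcal D$ **explains** $\rho\in\{\pm1\}^{\mathcal P}$ if they agree on $E(\sigma)$. The conflict set of $\sigma,\tau\in\mathcal D$ is*
$$D(\sigma,\tau)=\{e\in E(\sigma)\cap E(\tau):\sigma_e\ne\tau_e\}.$$
*They are **compatible** if this set is empty, or equivalently if they explain a common $\rho$. An **anchor** of $\sigma$ is an arm that lies in $F(\tau)$ for every $\tau$ compatible with $\sigma$. The pair $(F,E)$ is*

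- ***coherent** if, for every $\rho$, some arm wins in all explanations of $\rho$;*
- ***anchored** if every $\sigma\in\mathcal D$ has an anchor;*
- ***unambiguous** if compatible tournaments have the same winners and the same charged pairs.*

Unambiguous implies anchored. Anchored implies coherent, because explanations of the same $\rho$ are pairwise compatible.

**Remark:** Under full charging, compatibility means equality, so every rule is unambiguous. Under winner charging, a rule defined on all tournaments is unambiguous exactly when it is independent of losers (Proposition 13).

## 3. Algorithm

The algorithm, Survey and Audit, runs in phases with a doubling parameter $L$. A phase begins with $L$ rounds of uniform exploration. Every tournament whose charged pairs are clearly supported by this survey becomes a *candidate*.

The algorithm then mostly plays the anchor of a candidate. At random times it audits a pair used by some candidate. Each such pair has a score, which rises when outcomes confirm the survey. The sampling probability falls exponentially with the score.

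A pair is dropped if its score becomes too low or if it exhausts a sample allowance. The first condition removes false claims. The second prevents the adversary from keeping an uncharged pair under audit forever. The phase ends when no candidate remains.

There is a general mode for anchored rules and a sharper mode for unambiguous rules. They differ only in one threshold.

---

**Algorithm 1** Survey and Audit

Set $h=\ln(40P^2)$ and $\Lambda=h+\ln T$. For phases $k=1,2,\dots$, set $L=L_k=2^k$ and do the following, stopping after round $T$.

1. **Survey.** For $L$ rounds, play a uniformly random pair $e_t\in\mathcal P$. Let $\hat m_e$ be $\frac PL\sum_t\mathbf 1(e_t=e)\widetilde Y^t_e$, clipped to $[-1,1]$. Let $\hat\sigma_e$ be its sign, with ties broken arbitrarily.

2. **Candidates.** Put $\theta=\sqrt{4P\Lambda/L}$ in the general mode and $\theta=\sqrt{4Ph/L}$ in the unambiguous mode. Call $\tau\in\mathcal D$ a candidate if $\tau_e\hat m_e\ge\theta$ for all $e\in E(\tau)$. Let $A$ be the union of $E(\tau)$ over all candidates. End the phase if there is no candidate or if $\sum_{e\in A}\Lambda/\hat m_e^2>L$.

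3. **Initialization.** Declare each $e\in A$ *live*, and set
$$U_e=0,\qquad \lambda_e=\frac{|\hat m_e|}{16},\qquad a_e=\frac{h}{\hat m_e^2L},\qquad n_e=\left\lceil\frac{\Lambda}{\lambda_e^2}\right\rceil+1.$$

4. **Audit.** While some candidate $\tau$ has all of $E(\tau)$ live, play a round as follows.
   - Choose each live pair $e$ with probability $p_e=a_e\exp(-\max\{U_e,0\})$. With the remaining probability, play $(g,g)$ for an anchor $g$ of $\tau$.
   - If $e$ was played, add $\lambda_e\hat\sigma_e\widetilde Y^t_e-2\lambda_e^2$ to $U_e$.
   - Drop $e$ if $U_e\le-h$ or if it has been played $n_e$ times in this audit.

---

The probabilities are valid, since $|\hat m_e|\ge\theta$ gives $a_e\le1/(4P)$. For an unambiguous rule defined on all tournaments, it suffices to test the single candidate $\hat\sigma$. Each phase then needs only one evaluation of $F$ and $E$.

## 4. Regret Analysis

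**Theorem 4** *The following bounds hold for every instance and every adversary, with absolute implied constants. If $(F,E)$ is anchored, the general mode of Algorithm 1 satisfies*
$$R_T=O\left(\frac{K^2\log(KT)}{\Delta^2}+\Gamma\right).$$
*If $(F,E)$ is unambiguous, the unambiguous mode satisfies*
$$R_T=O\left(\sum_{e\in E(\sigma)}\frac{\log T}{\Delta_e^2}+\frac{K^2\log K}{\Delta^2}+\Gamma\right).$$

The proof has two parts. First, a phase costs $O(L)$ plus a corruption term, however long it lasts. Second, once $L$ is large, a phase is likely to be the last unless the adversary pays in proportion to $L$.

**Notation.** Throughout this section, $\sigma$ is the true tournament and "charged" refers to $E(\sigma)$. Within a phase, $C'_e$ and $C''_e$ count reversals of $e$ during the survey and the audit. Put $\gamma=\sqrt{4Ph/L}$, so that $\gamma\le\theta$. For the analysis, a survey interrupted by the horizon is completed with uncorrupted rounds.

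We repeatedly use the fact that, given the past, the learner's current choice is independent of $(Y^t,\widetilde Y^t)$.

**Lemma 5** *Suppose that $e$ is played with probability $q$ in each of $L$ rounds, during which it is reversed $C'_e$ times. Let $\hat m_e$ be $\frac1{qL}\sum_t\mathbf 1(e_t=e)\widetilde Y^t_e$, clipped to $[-1,1]$. For $0<x\le1$,*
$$\Pr\big(|\hat m_e-m_e|>x+2C'_e/L\big)\le2\exp(-qLx^2/4).$$

**Proof** Define
$$X_t=\left(\frac{\mathbf 1(e_t=e)}q-1\right)\widetilde Y^t_e+(Y^t_e-m_e).$$
These are martingale differences with $|X_t|\le3/q$. The two summands are conditionally uncorrelated, so the conditional variance is at most $(1/q-1)+1=1/q$.

Before clipping, $\hat m_e-m_e$ differs from $\frac1L\sum_tX_t$ by at most $2C'_e/L$. Clipping cannot increase the error. Freedman's inequality bounds $\Pr(|\sum_tX_t|>Lx)$ by $2\exp(-qLx^2/(2+2x))$. ■

In particular, if $\gamma\le1$, then with probability at least $1-2P\exp(-h)$,
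$$|\hat m_e-m_e|\le\gamma+2C'_e/L\qquad\text{for all }e.\tag{1}$$

We next show that a wrongly oriented pair does not stay live for long.

**Lemma 6** *Condition on the history at the start of an audit. Suppose that $e\in A$ and $\hat\sigma_e\ne\sigma_e$. The number $H_e$ of audit rounds in which $e$ is live satisfies*
$$\mathbb E[H_e]\le1024L+\mathbb E[C''_e]/\Delta_e.$$

**Proof** Write $\lambda=\lambda_e$ and $a=a_e=h/(256\lambda^2L)$. Let $\phi(u)=u$ for $u\le0$ and $\phi(u)=\exp(u)-1$ for $u\ge0$. Then $p_e\phi'(U_e)=a$.

For $|x|\le1/2$, the second derivative of $\phi$ between $u$ and $u+x$ is almost everywhere at most $\exp(1/2)\phi'(u)\le2\phi'(u)$. Hence
$$\phi(u+x)-\phi(u)\le\phi'(u)(x+x^2).$$
An update has the form $x=\lambda y-2\lambda^2$, with $y=\pm1$ and $\lambda\le1/16$. Thus $|x|\le9\lambda/8$ and $x+x^2\le\lambda(y-\lambda/2)$.

Given the past and the adversary's current move, the expected increase of $\phi(U_e)$ in a live round is therefore at most
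$$a\lambda\big(\hat\sigma_e\widetilde Y^t_e-\lambda/2\big).$$
Given the past, $\hat\sigma_eY^t_e$ has mean $-2\Delta_e$, and a reversal adds at most 2 to it. The potential starts at zero and never falls below $-2h$. Summing over the at most $T$ live rounds gives
$$-2h\le a\lambda\Big(2\mathbb E[C''_e]-(2\Delta_e+\lambda/2)\,\mathbb E[H_e]\Big).$$
Since $2h/(a\lambda)=512\lambda L$, the claim follows. ■

**Lemma 7** *Conditioned on the history at its start, the expected regret of a phase is*
$$O\left(L+\sum_{e\in E(\sigma)}\frac{\mathbb E[C'_e+C''_e]}{\Delta_e}\right).$$

**Proof** Each round costs at most 2, and the survey takes $L$ rounds. If $\gamma>1$, there is no candidate and we are done. Otherwise, the test in Step 2 limits the number of audit samples to $\sum_{e\in A}n_e\le258L$. It remains to count rounds in which the anchor played is a loser.

Let $W=\{e\in A\cap E(\sigma):\hat\sigma_e\ne\sigma_e\}$. If an anchor of a candidate $\tau$ is outside $F(\sigma)$, then $\tau$ is incompatible with $\sigma$. So $E(\tau)$ meets $W$, and some pair of $W$ is live in that round. By Lemma 6, the expected number of these rounds is at most
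$$1024L\,\mathbb E|W|+\sum_{e\in E(\sigma)}\mathbb E[C''_e]/\Delta_e.$$

Each $e\in W$ has $|\hat m_e-m_e|\ge\gamma+2\Delta_e$. When (1) holds, this forces $C'_e\ge\Delta_eL$. The probability that (1) fails is at most $1/P$, and always $|W|\le P$. Consequently,
$$L\,\mathbb E|W|\le L+\sum_{e\in E(\sigma)}\mathbb E[C'_e]/\Delta_e.\qquad■$$

Call a phase *heavy* if $C'_e+C''_e>\Delta_eL/4$ for some charged pair $e$. Define
$$L^*=\begin{cases}16P\Lambda/\Delta^2&\text{in the general mode,}\\[2pt] 16Ph/\Delta^2+\Lambda\sum_{e\in E(\sigma)}\Delta_e^{-2}&\text{in the unambiguous mode.}\end{cases}$$

**Lemma 8** *Condition on the history at the start of a phase with $L\ge L^*$. The probability that it is not heavy and is followed by another phase is at most $1/8$.*

**Proof** Here $\gamma\le\theta\le\Delta/2$. Suppose that (1) holds and that $C'_e\le\Delta_eL/4$ for all charged $e$. Every charged pair then satisfies
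$$\hat\sigma_e=\sigma_e,\qquad \Delta_e\le|\hat m_e|\le3\Delta_e.\tag{2}$$
In particular, $\sigma$ is a candidate.

The phase also passes the test in Step 2. In the general mode, the sum in that test is at most $P\Lambda/\theta^2=L/4$. In the unambiguous mode, all candidates explain $\hat\sigma$ and so are compatible with $\sigma$. Then $A=E(\sigma)$, and (2) bounds the sum by $L^*$.

Condition on such a survey and fix a charged pair $e$. Write $\lambda=\lambda_e$ and $a=a_e$. By (2), $5\lambda\le\Delta_e\le16\lambda$. At any point of the audit, let $n$ be the number of samples of $e$ so far, and let $Z$ be the number of these that were reversed. Let $y_1,\dots,y_n$ be the uncorrupted values $\sigma_eY^t_e$ at the sampled rounds. Each of the following statements holds throughout the audit with probability at least $1-\exp(-h)$.

**(a)** $\lambda\sum_{i\le n}y_i>9n\lambda^2-h/2$.

Indeed, $\exp\big(-2\lambda\sum_{i\le n}(y_i-2\Delta_e)-2n\lambda^2\big)$ is a supermartingale by Hoeffding's lemma. Apply Ville's inequality and use $2\Delta_e\ge10\lambda$.

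**(b)** $Z\le2aC''_e+h$.

A reversed outcome is sampled with probability at most $a$. Hence $\exp(Z-2aC''_e)$, with both counts taken up to the current round, is a supermartingale. Apply Ville's inequality again.

**(c)** The pair is never sampled while $U_e\ge\Lambda$.

In such a round $p_e\le\exp(-h)/T$, so a union bound applies.

Suppose that (a)–(c) hold and the phase is not heavy. Then $C''_e\le4\lambda L$, and (b) gives $2\lambda Z\le h/16+h/8<h/2$. By (a),
$$U_e\ge\lambda\sum_{i\le n}y_i-2\lambda Z-2n\lambda^2>7n\lambda^2-h.$$
So $e$ is never dropped for a low score. After $n_e-1$ samples its score exceeds $\Lambda$, and (c) prevents it from exhausting its allowance.

If this holds for every charged pair, the candidate $\sigma$ survives until the horizon. The total failure probability, including that of (1), is at most $5P\exp(-h)\le1/8$. ■

**Proof (of Theorem 4)** Let $s_k$ be the probability that phase $k$ starts, and $b_k$ the probability that it starts and is heavy. Put $M=\sum_kL_ks_k$, which is a finite sum. Lemma 7 gives $R_T=O(M+\Gamma)$.

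By the definition of a heavy phase, $\sum_kL_kb_k\le4\Gamma$. For $L_k\ge L^*$, Lemma 8 gives $s_{k+1}\le s_k/8+b_k$, and hence
$$L_{k+1}s_{k+1}\le L_ks_k/4+2L_kb_k.$$
The phases up to and including the first with $L_k\ge L^*$ contribute at most $4L^*$ to $M$. Therefore $M\le4L^*+M/4+8\Gamma$. It follows that $R_T=O(L^*+\Gamma)$, which gives both bounds. ■

Without anchors, coherence still gives a weaker guarantee. Its proof is in Appendix B.1.

**Theorem 9** *If $(F,E)$ is coherent, some algorithm satisfies, for every instance and adversary,*
$$R_T=O\big(K^2\log^3T+K^2\exp(2/\Delta^2)+\Gamma\big).$$

## 5. Lower Bounds

For the zero-one loss, the two-arm construction of Agarwal et al. (2021, Section 5) already shows that a term of order $C/\Delta$ is necessary in general. Here we study what the adversary can do for free.

A *redrawing adversary* leaves charged pairs untouched. It replaces the outcomes of each uncharged pair by independent draws from a fixed distribution. It is nonadaptive and has $C=0$.

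**Theorem 10** *If $(F,E)$ is not coherent, there is a finite family of instances with redrawing adversaries on which every algorithm has worst-case regret $\Omega(T)$. If some $\rho$ has $r$ explanations with pairwise disjoint winner sets, the worst-case zero-one regret is at least $2(1-1/r)T$.*

**Proof** Let $\sigma^1,\dots,\sigma^r$ be explanations of $\rho$ with no common winner. Give instance $j$ the means $\sigma^j_e/2$, and let its adversary redraw the uncharged pairs with means $\rho_e/2$.

The observations have the same law in all $r$ environments. Every arm has positive loss in at least one of them, so the regrets sum to $\Omega(T)$. If the winner sets are disjoint, every arm loses in at least $r-1$ environments. The zero-one regrets then sum to at least $2(r-1)T$. ■

We now identify the coefficient of $\ln T$. Let $d(z)=\mathrm{kl}(1/2+z,\,1/2)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For $e=\{i,j\}$, write $\ell_e=\ell_i+\ell_j$. Define
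$$c(\mu)=\min_{g\in[K]}\ \min_{x\ge0}\left\{\sum_{e\in E(\sigma)}\frac{\ell_e\,x_e}{d(\Delta_e)}\ :\ \sum_{e\in D(\sigma,\tau)}x_e\ge1\ \text{ for all }\tau\in\mathcal D\text{ with }g\notin F(\tau)\right\}.\tag{3}$$
An infeasible program has value $\infty$. The program for $g$ is feasible exactly when all its conflict sets are nonempty, that is, when $g$ is an anchor of $\sigma$. Thus **$c(\mu)$ is finite if and only if $\sigma$ has an anchor.**

Call an algorithm *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$, every instance and every redrawing adversary.

**Theorem 11** *Fix a consistent algorithm and an instance $\mu$. Against the adversary that redraws every uncharged pair as a fair coin,*
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge c(\mu).$$
*In particular, if $(F,E)$ is not anchored, no algorithm has regret $O(\log T)$ for every instance and every redrawing adversary.*

**Proof** Write $\Pr$ for the law of the learner's history in this environment, and put $d_e=d(\Delta_e)$. Let $N_e$ count plays of $e$, and let $N_0=\sum_{e\notin E(\sigma)}N_e$. Fix $\alpha\in(0,1)$ and $M>0$. For $g$ and $\tau\in\mathcal D$ with $g\notin F(\tau)$, write $D=D(\sigma,\tau)$. Let $\mathcal A_{g,\tau}$ be the event that
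$$g\text{ is played in at least }T/K\text{ rounds},\qquad N_0\le M\ln T,\qquad\sum_{e\in D}N_ed_e\le(1-\alpha)\ln T.$$
We claim that $\Pr(\mathcal A_{g,\tau})\to0$.

For a small $\eta>0$, define an instance $\mu'$ with tournament $\tau$ by
$$m'_e=\begin{cases}m_e&\text{if }e\in E(\sigma)\text{ and }\tau_e=\sigma_e,\\ \eta\tau_e&\text{otherwise.}\end{cases}$$
Its adversary redraws each pair outside $E(\tau)$ from the distribution observed for that pair in the first environment. Write $\Pr'$ and $R'_T$ for the resulting law and regret.

The two observation laws differ only on $D$ and on $E(\tau)\setminus E(\sigma)$. On these pairs, each outcome has probability at least $(1-\eta)/2$ under $\Pr'$. Let $y_{e,n}$ be the $n$th observation of $e$. The log-likelihood ratio of $\Pr$ to $\Pr'$ is then at most
$$\sum_{e\in D}\sum_{n\le N_e}\ln(1+m_ey_{e,n})+\Big(N_0+\sum_{e\in D}N_e\Big)\ln\frac1{1-\eta}.$$

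On $\mathcal A_{g,\tau}$, the count in parentheses is at most $M'\ln T$, where $M'=M+\sum_{e\in D}1/d_e$. Choose $\eta$ so that the second term is at most $(\alpha/4)\ln T$.

Under $\Pr$, the summands for each $e\in D$ are i.i.d. with mean $d_e$. By the strong law, their partial sums deviate from $nd_e$ by $o(\ln T)$, uniformly over $n\le M'\ln T$. So, outside an event of probability $o(1)$, the log-likelihood ratio on $\mathcal A_{g,\tau}$ is at most $(1-\alpha/2)\ln T$. Hence
$$\Pr(\mathcal A_{g,\tau})\le o(1)+T^{1-\alpha/2}\,{\Pr}'(\mathcal A_{g,\tau})\le o(1)+T^{1-\alpha/2}\,\frac{KR'_T}{T\,\ell_g(\mu')}.$$
Consistency proves the claim.

There are finitely many pairs $(g,\tau)$, so with probability $1-o(1)$ none of these events occurs. Take $g$ to be a most-played arm. Then either $N_0>M\ln T$, or
$$x_e=\frac{N_ed_e}{(1-\alpha)\ln T}$$
is feasible for $g$ in (3). In the second case the total loss is at least $(1-\alpha)c(\mu)\ln T$. In the first case it is at least $M\ell_{\min}\ln T$, where $\ell_{\min}$ is the least positive loss, because every uncharged pair contains a loser. Let $M\to\infty$ and $\alpha\to0$. ■

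Theorems 4, 9, 10 and 11 together prove the trichotomy.

For unambiguous rules, Theorem 11 is tight. Call the losses *regular* if they are known functions of $\mu$ and
$$|\ell_i(\mu)-\ell_i(\mu')|\le\max_{e\in E(\sigma)}|m_e-m'_e|$$
whenever $\mu$ and $\mu'$ have compatible tournaments. For unambiguous rules this includes the zero-one loss. It also includes the usual loss $\max_{w\in F(\sigma)}\mu_{wi}-1/2$ of a loser under the Condorcet and top cycle rules.

**Theorem 12** *Let $(F,E)$ be unambiguous, with regular losses. For every $\varepsilon\in(0,1/2)$, there are a consistent algorithm and a constant $\kappa=\kappa(K,\varepsilon)$ such that, for every instance with $\Delta\ge\varepsilon$ and every adversary,*
$$R_T\le(c(\mu)+\varepsilon)\ln T+\kappa\,(1+\mathbb E[C]).$$

The proof is in Appendix B.2. Let $\varepsilon$ tend to zero with $T$, slowly enough that $\kappa=o(\ln T)$. This gives one algorithm with regret at most $(c(\mu)+o(1))\ln T$ on every instance, against every adversary with $C=0$.

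## 6. Conclusion

A tournament solution admits logarithmic regret under unlimited corruption among losers exactly when it is anchored. It admits sublinear regret exactly when it is coherent. Of the three rules named by Agarwal et al. (2021), the top cycle has the first guarantee, while the Copeland and Banks sets have neither in general. All three admit logarithmic regret with a linear corruption term when every reversal is charged.

Several questions remain. Our bounds hold in expectation, and we have not determined the best high-probability versions. We do not know when the additive $K^2$ term in Theorem 4 can be removed. Finally, for anchored rules that are not unambiguous, such as the uncovered set, the attainable coefficients of $\ln T$ remain to be characterized.

## Appendix A. Concentration Inequalities

We use the following standard facts.

**Freedman's inequality** (Freedman, 1975). If martingale differences satisfy $|X_t|\le b$ and their conditional variances sum to at most $v$, then
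$$\Pr\Big(\Big|\sum_tX_t\Big|\ge s\Big)\le2\exp\left(-\frac{s^2}{2v+2bs/3}\right).$$

**Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $z$ with probability at most $1/z$.

**Hoeffding's lemma.** If $X\in[-1,1]$, then $\mathbb E\exp(s(X-\mathbb EX))\le\exp(s^2/2)$ for every real $s$.

**Chernoff–Hoeffding bound.** The average of $n$ independent Bernoulli$(p)$ variables is at least $q\ge p$ with probability at most $\exp(-n\,\mathrm{kl}(q,p))\le\exp(-2n(q-p)^2)$. The analogous bound holds for the lower tail.

## Appendix B. Proofs

### B.1. Proof of Theorem 9

Use epochs of length $L_k=2^k$. In each round of epoch $k$, choose each pair with probability
$$q_k=\min\{1/P,\ \ln^2T/L_k\}.$$
With the remaining probability, play $(g_k,g_k)$, where $g_1$ is arbitrary. After epoch $k$, form the estimates of Lemma 5 and their sign pattern $\hat\sigma$. By coherence, we can choose an arm $g_{k+1}$ that wins in every explanation of $\hat\sigma$.

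Exploration costs $O(P\log^3T)$ in expectation. The pair $(g_{k+1},g_{k+1})$ is played only if $q_{k+1}<1/P$. In that case $q_kL_k\ge\frac12\ln^2T$. Lemma 5 with $x=\Delta$ then shows that, outside an event of probability $2P\exp(-\Delta^2\ln^2T/8)$, one of the following holds.

- Some charged pair $e$ was reversed more than $\Delta_eL_k/4$ times in epoch $k$.
- Every charged pair has estimation error at most $3\Delta_e/2$, and so has the correct sign.

Epochs that follow the first case have expected total length at most $8\Gamma$. In the second case $\sigma$ explains $\hat\sigma$, so $g_{k+1}$ is a winner. The exceptional events contribute
$$O\big(PT\exp(-\Delta^2\ln^2T/8)\big)=O\big(P\exp(2/\Delta^2)\big),$$
because $u-\Delta^2u^2/8\le2/\Delta^2$ for all $u$. ■

### B.2. Proof of Theorem 12

An optimal solution of (3) may be fractional, so we audit pairs jointly, in batches. We will choose $\eta\in(0,\varepsilon/8)$ small and then $N$ large, both depending only on $K$ and $\varepsilon$. Put
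$$B=\exp(N)/4\ge4,\qquad J=\lceil(1+4\eta)\log_BT\rceil.$$
To *abort* means to run the unambiguous mode of Algorithm 1 for all remaining rounds.

**Stage 1.** Play every pair $n_0=\lceil\eta\ln T\rceil$ times. Let $\hat m_e$ be its empirical mean, and put $\hat\Delta_e=|\hat m_e|/2$. Find $\tau\in\mathcal D$ with $\tau_e\hat m_e\ge\varepsilon$ for all $e\in E(\tau)$, and abort if there is none.

Let $\hat\mu$ be an instance with tournament $\tau$ and means $\hat m_e$ on $E(\tau)$. Take an optimal solution $(g,x)$ of (3) for $\hat\mu$. We may assume $x_e\le1$, since truncation preserves feasibility.

**Stage 2.** A *batch* consists of
$$n_e=\left\lceil\frac{N(x_e+\eta)}{d(\hat\Delta_e-2\eta)}\right\rceil$$
samples of each $e\in E(\tau)$, in a fixed order. It *passes* if, for every such $e$, the fraction of observations equal to $\tau_e$ is at least $1/2+\hat\Delta_e-2\eta$.

Maintain a level $j$, initially 0. In each round, take the next sample of the current batch with probability $B^{-j}/\ln T$, and otherwise play $(g,g)$. Increase $j$ by one after a passing batch, and decrease it by one after a failing batch. Abort if $j=-1$, or once batch $J+1$ takes its first sample.

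We now analyze this algorithm. The notation $O_*$ hides constants depending only on $K$ and $\varepsilon$, and not on $\eta$ or $N$. Terms written $o(1)$ vanish as $T\to\infty$ for fixed parameters, uniformly over instances and adversaries. We may assume that $T$ exceeds a threshold depending on the parameters, since smaller horizons are covered by enlarging $\kappa$.

Because $\hat\Delta_e-2\eta\ge\varepsilon/4$, the batch size $n=\sum_en_e$ is $O_*(N)$. Also $\ln B\ge N/2$. So Stage 2 always takes at most $nJ+1=O_*(\ln T)$ samples.

Sampling decisions are independent of the current outcomes, given the past. Hence, given Stage 1, the uncorrupted outcomes of successive samples are independent and have their true means. We extend this sequence by independent draws when the stage is interrupted.

**Step 1: a losing anchor is abandoned.** Condition on Stage 1 and suppose that $g\notin F(\sigma)$. Feasibility gives $\sum_{e\in D}x_e\ge1$ for $D=D(\tau,\sigma)\subseteq E(\sigma)$. For $e\in D$, an uncorrupted outcome equals $\tau_e$ with probability below $1/2$. The uncorrupted outcomes of a batch therefore meet all thresholds on $D$ with probability at most
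$$\exp\Big(-\sum_{e\in D}n_e\,d(\hat\Delta_e-2\eta)\Big)\le\exp(-N)=\frac1{4B}.$$

Let $\Phi_b=B^j$ if batch $b$ starts at level $j$, and let $\Phi_b=0$ if it never starts. Let $C^{(b)}$ count charged reversals during that batch. Condition on the history at its start. The probability that it samples a reversed outcome on $D$ is at most $\mathbb E[C^{(b)}]/(\Phi_b\ln T)$. Thus
$$\mathbb E[\Phi_{b+1}]\le\frac{\Phi_b}B+B\Phi_b\left(\frac1{4B}+\frac{\mathbb E[C^{(b)}]}{\Phi_b\ln T}\right)\le\frac{\Phi_b}2+\frac{B\,\mathbb E[C^{(b)}]}{\ln T}.$$
Summing gives $\mathbb E\sum_b\Phi_b\le2+2B\,\mathbb E[C]/\ln T$. Batch $b$ has conditional expected duration at most $n\Phi_b\ln T$. So, given Stage 1, the expected duration of Stage 2 is at most
$$2n\ln T+2nB\,\mathbb E[C].\tag{4}$$

Nothing so far uses $\Delta\ge\varepsilon$. The sample bounds, (4) and Theorem 4 give regret $O_\mu(\log T)$ whenever $C=0$. The algorithm is therefore consistent. From now on assume $\Delta\ge\varepsilon$.

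**Step 2: Stage 1 is usually accurate.** Call Stage 1 *accurate* if $|\hat m_e-m_e|\le2\eta$ for all $e\in E(\sigma)$. Inaccuracy requires either an uncorrupted empirical mean with error above $\eta$, or $2C>\eta n_0$. The Chernoff–Hoeffding bound and Markov's inequality give
$$\Pr(\text{inaccurate})\le o(1)+\frac{2\,\mathbb E[C]}{\eta^2\ln T}.$$
Given any outcome of Stage 1, the remaining regret is $O_*(N\ln T+NB\,\mathbb E[C])$, with the expectation taken conditionally. This follows from the sample bound, (4) and Theorem 4. Inaccurate outcomes therefore contribute $o(\ln T)+O_{K,\varepsilon,\eta,N}(\mathbb E[C])$.

**Step 3: the cost of an accurate audit.** If Stage 1 is accurate, $\sigma$ meets the requirement of that stage, and the chosen $\tau$ is compatible with $\sigma$. By unambiguity, they have the same winners and charged pairs, and they agree on those pairs. Hence $g$ is a true winner, and the programs (3) for $\mu$ and $\hat\mu$ have identical constraints.

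The losses are regular, and $1/d$ is bounded and uniformly continuous on $[\varepsilon/4,1/2]$. It follows that
$$\sum_e\ell_en_e\le N\big(c(\mu)+\xi(\eta)\big)+2P,$$
where $\xi(\eta)\to0$ as $\eta\to0$, at a rate depending only on $K$ and $\varepsilon$. Also $c(\mu)=O_*(1)$ and
$$J\le\frac{(1+4\eta)\ln T}{N-\ln4}+1.$$
For $\eta$ small and $N$ large, Stage 2 therefore costs at most $(c(\mu)+\varepsilon/2)\ln T+O_*(N)$.

**Step 4: an accurate audit rarely aborts.** After an accurate Stage 1, every sampled pair is charged, and the sampling probability is at most $1/\ln T$. The probability that Stage 1 is accurate and some sample of Stage 2 is reversed is thus at most $\mathbb E[C]/\ln T$.

Each threshold is at least $\eta$ below the true probability of the outcome $\tau_e$, and $n_e\ge N\eta$. So uncorrupted batches fail independently, each with probability at most $P\exp(-2N\eta^3)$. This is at most $\eta$ for large $N$.

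The resulting walk on levels reaches $-1$ with probability at most $\eta/(1-\eta)\le2\eta$. Since $(1+4\eta)(1-2\eta)\ge1+\eta$, its level after $J$ batches is at least $\log_BT$ with probability $1-o(1)$. At such a level, the probability of another sample before the horizon is at most $1/\ln T$. Consequently,
$$\Pr(\text{accurate and abort})\le2\eta+o(1)+\mathbb E[C]/\ln T.$$
By Theorem 4, these aborts contribute $O_*(\eta\ln T+\mathbb E[C])+o(\ln T)$.

Stage 1 itself costs at most $2Pn_0$. Adding all contributions gives
$$R_T\le\big(c(\mu)+\varepsilon/2+O_*(\eta)+o(1)\big)\ln T+O_{K,\varepsilon,\eta,N}(1+\mathbb E[C]).$$
Choose $\eta$, then $N$, and then the threshold on $T$. ■

## Appendix C. Classification of Standard Tournament Solutions

Throughout this appendix we use winner charging.

The *top cycle* TC consists of the arms from which every arm can be reached by a directed path. An arm $w$ *covers* $v$ if it beats $v$ and every arm that $v$ beats. The *uncovered set* UC consists of the arms that are not covered. The *minimal covering set* MC is the unique inclusion-minimal set $S$ such that each $v\notin S$ is covered in the subtournament on $S\cup\{v\}$ (Dutta, 1988). The *bipartisan set* BP is the support of the unique equilibrium of the zero-sum game defined by the tournament.

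We use the known facts that TC, MC and BP are independent of losers, and that $\mathrm{MC}\subseteq\mathrm{UC}$ (Laslier, 1997; see also Brandt et al., 2018).

### C.1. Rules that are independent of losers

**Proposition 13** *A rule defined on all tournaments is unambiguous if and only if it is independent of losers. The Condorcet rule is unambiguous on its domain.*

**Proof** Suppose that $F$ is independent of losers. Compatible tournaments $\sigma,\tau$ explain a common $\rho$, so $F(\sigma)=F(\rho)=F(\tau)$. Conversely, reversing pairs of losers produces a compatible tournament, so an unambiguous rule keeps the same winners. Finally, tournaments with different Condorcet winners $i,j$ conflict on $\{i,j\}$. ■

Theorems 4, 11 and 12 therefore apply to the Condorcet rule, TC, MC and BP.

**Proposition 14** *For the top cycle and the Condorcet rule,*
$$c(\mu)=\sum_{i\notin F(\sigma)}\frac{\ell_i}{\max_{w\in F(\sigma)}d(\Delta_{\{w,i\}})}.$$

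**Proof** A feasible $g$ in (3) must be a winner. For each loser $i$, take a tournament in which $i$ is the Condorcet winner. Its conflict set with $\sigma$ is $\{\{w,i\}:w\in F(\sigma)\}$. These sets are disjoint for different $i$, which proves the lower bound.

For the upper bound, set $x_e=1$ on all pairs of winners, at no cost. For each loser, also set $x_e=1$ on a pair attaining the displayed maximum. Oriented by $\sigma$, these pairs contain a path from any winner $g$ to every arm.

If $g\notin F(\tau)$, one of these pairs is directed into $F(\tau)$ from outside. The tournament $\tau$ charges that pair and orients it the other way. So $x$ is feasible. ■

### C.2. The uncovered set

**Proposition 15** *Under the uncovered set rule, the anchors of $\sigma$ are exactly the arms of $\mathrm{MC}(\sigma)$. Moreover, the second bound of Theorem 4 is achievable for this rule.*

**Proof** Let $S=\mathrm{MC}(\sigma)$. Since $\mathrm{MC}\subseteq\mathrm{UC}$, a tournament $\tau$ that is compatible with $\sigma$ for UC is also compatible for MC. Hence $S=\mathrm{MC}(\tau)\subseteq\mathrm{UC}(\tau)$, and every arm of $S$ is an anchor.

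Running Algorithm 1 for MC gives the regret bound. Its winners are uncovered, and its charged pairs are among those charged by UC.

For the converse, choose for each $v\notin S$ an arm $w(v)\in S$ that covers it within $S\cup\{v\}$. Define $\rho$ by keeping all pairs that meet $S$. For $v,v'\notin S$ with $w(v)\ne w(v')$, let $v$ beat $v'$ exactly when $w(v)$ beats $w(v')$. Orient the remaining pairs arbitrarily.

We claim that $w(v)$ covers $v$ in $\rho$. It suffices to consider $v'\notin S$ beaten by $v$. If $w(v')=w(v)$, then $w(v)$ beats $v'$. Otherwise $w(v)$ beats $w(v')$. Then $v'$ cannot beat $w(v)$, because $w(v')$ beats every arm of $S$ that $v'$ beats. This proves the claim.

So $\mathrm{UC}(\rho)\subseteq S$, and $\rho$ is compatible with $\sigma$. Every anchor of $\sigma$ therefore lies in $S$. ■

### C.3. The Copeland set

The Copeland set consists of the arms with the most wins.

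**Proposition 16** *The Copeland rule is not coherent for any $K\ge5$.*

**Proof** On the arms $\mathbb Z_5$, let $i$ beat $i+1$ and $i+2$. Let any further arms lose to all five. Reversing $\{0,1\}$ makes arm 1 the unique Copeland winner. Reversing $\{2,3\}$ instead makes arm 3 the unique winner. The only pair charged by both tournaments is $\{1,3\}$, on which they agree. They therefore explain a common pattern and have no common winner. ■

### C.4. The Banks set

A set of arms is *transitive* if the tournament orders it linearly. The Banks set consists of the top arms of inclusion-maximal transitive sets. An arm *dominates* a set if it beats all its members.

**Lemma 17** *For every $r\ge1$, there is a tournament partitioned into nonempty classes $V_1,\dots,V_r$ such that, for each $i$, every transitive set disjoint from $V_i$ is dominated by an arm of $V_i$.*

**Proof** For every $n$, there is a tournament on $n$ vertices whose transitive sets have size at most $f(n)=\lfloor2\log_2n\rfloor+1$ (Erdős and Moser, 1964). Take $n$ large and put $t=f(n)$.

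Each class consists of $n$ *blocks*. A *list* is a sequence of $rt$ blocks, with repetition allowed, so there are $M=(rn)^{rt}$ lists. Each block contains one arm for every list.

Within a block, use an Erdős–Moser tournament on $M$ vertices. Between blocks of the same class, orient all pairs according to an Erdős–Moser tournament on the $n$ blocks. For arms $u,v$ in different classes, let $u$ beat $v$ if $u$ lists the block of $v$ and $v$ does not list the block of $u$. Orient all undecided pairs arbitrarily.

Let $Q$ be a transitive set disjoint from $V_i$. It meets at most $rt$ blocks and contains at most $f(M)$ arms from each. The lists of its members therefore mention at most
$$(rt)^2f(M)=O_r(\log^4n)$$
blocks. For large $n$ this is less than $n$, so some block of $V_i$ appears on none of these lists. That block contains an arm whose list includes every block meeting $Q$. This arm dominates $Q$. ■

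**Theorem 18** *For every $r\ge2$ and all sufficiently large $K$, some pattern has $r$ explanations with pairwise disjoint Banks sets. Hence every algorithm can be forced to incur zero-one Banks regret at least $2(1-1/r)T$ with $C=0$.*

**Proof** Take a tournament $G$ from Lemma 17 with classes $V_1,\dots,V_r$, and call its vertices *types*. For each $j$, apply the lemma again to obtain a tournament $G_j$ whose classes $X_u$ are indexed by $u\in V_j$. Let $A_j$ be its set of arms, with the sets $A_j$ disjoint. The arms of $X_u$ have type $u$.

Define $\rho$ on $A_1\cup\dots\cup A_r$ as follows. Within $A_j$, use $G_j$. Between different sets $A_j$, orient each pair as $G$ orients its types.

Obtain $\sigma^j$ from $\rho$ by reorienting, according to $G$, every pair of arms outside $A_j$ that have different types. Then $\sigma^j$ agrees with $\rho$ on all pairs that meet $A_j$. It suffices to show that its Banks set lies in $A_j$.

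Let $Q$ be transitive in $\sigma^j$, with top arm $b\notin A_j$. The types occurring in $Q\setminus A_j$ form a transitive set of $G$ disjoint from $V_j$. Some type $u\in V_j$ dominates this set. Thus every arm of $X_u$ dominates $Q\setminus A_j$, and in particular beats $b$. Since $b$ is the top of $Q$, we have $Q\cap X_u=\emptyset$.

Now $Q\cap A_j$ is a transitive set of $G_j$ disjoint from the class $X_u$. Some $x\in X_u$ dominates it. Then $x$ dominates all of $Q$, so $Q$ is not maximal. Hence no arm outside $A_j$ is a Banks winner of $\sigma^j$.

For larger $K$, add arms that lose to all existing arms, oriented identically in all these tournaments. This does not change the Banks sets. The regret bound follows from Theorem 10. ■

### C.5. A rule in the middle class

Take five arms and a domain of three tournaments $\sigma,\tau,\tau'$. Let $\tau$ and $\tau'$ differ only on $\{3,4\}$, and let $\sigma$ and $\tau$ differ only on $\{3,5\}$. Define
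$$F(\sigma)=\{1,2\},\qquad F(\tau)=\{1,3\},\qquad F(\tau')=\{2,4\}.$$
The tournaments $\tau$ and $\tau'$ conflict on $\{3,4\}$, so no pattern is explained by both. Each shares a winner with $\sigma$, so the rule is coherent. Both are compatible with $\sigma$, and no arm wins in all three, so $\sigma$ has no anchor. All three classes of Theorem 1 are therefore nonempty.
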